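# Polynomial-Time Control of Undirected Computing Networks with Multi-Source Multicast Services

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many services in a distributed computing network combine several source streams and deliver the result to a group of users. The controller must then decide which functions to replicate and which intermediate streams to duplicate. We study undirected networks and services whose functions form a tree directed toward one output, with arbitrary flow scaling and arbitrary placement restrictions. For a service with $s$ sources and $k$ destinations, we give a deterministic polynomial-time algorithm that approximates the minimum-cost route within a factor
$$\alpha=O\big(\min\{1+\log s,\ \log\log k\cdot\log\log\log k\}\big).$$
The factor does not depend on the network size, the number of functions, or the scaling factors. For bounded i.i.d. arrivals, the algorithm yields a centralized control policy that supports a $(1-\epsilon)/\alpha$ fraction of the capacity region without network coding. The policy has polynomial computation time and polynomial expected delay, and needs no knowledge of the arrival rates.

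## I. Introduction

A distributed computing network both transmits and processes data. In telepresence, for example, the streams of many cameras are filtered, merged and rendered, and the result is sent to every participant. Each function may expand or shrink its input, and may be available at only some nodes.

For such services, the replication of functions matters as much as the duplication of packets. Consider a star with unit-capacity links, a source at the center, $k\ge2$ destinations at the leaves, and one function that expands its input by a factor $W$. With ample processors at all nodes, executing the function at every destination supports rate one. Executing it once per request supports rate at most $2/W$. When a service has many sources, the controller faces this choice separately in each branch of the service and in each region of the network.

The **static** placement and routing problem is well understood for one destination. Tree-shaped services can be placed by dynamic programming [1], and their maximum rate can be computed in polynomial time [2]. Vyavahare et al. [3] study general computation graphs with one destination. With many destinations, the maximum rate is APX-hard even without processing [4]. Kuo et al. [5] give a constant-factor approximation for multicast service chains in a model without flow scaling.

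The **dynamic** control of multicast service chains was introduced by Zhang, Sinha, Llorca, Tulino and Modiano [6], building on [7]. Their policy, UCNC, is throughput-optimal, but it computes a minimum Steiner tree in a layered graph in every slot. They observe that an $\alpha$-approximate tree retains a $1/\alpha$ fraction of the capacity region. The policy of Cai et al. [8] avoids Steiner trees, but uses a number of queues that is exponential in $k$. Li et al. [9] treat service graphs with several inputs, with every function executed once and no multicast.

However, the layered graph is directed even when the network is undirected, and the standard polynomial-time algorithm for directed Steiner trees gives only $\alpha=O(k^\delta)$ for fixed $\delta>0$ [10]. Moreover, a service with several sources has no layered graph of this kind, because a function needs all of its inputs at the same node. For such services, we know of no earlier guarantee better than the factor $k$ obtained by serving each destination separately.

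This paper makes the following contributions, for undirected networks and tree-shaped services with a single output.

- We approximate the minimum-cost multicast route within $O(\log\log k\cdot\log\log\log k)$ for any number of sources, and within $O(1+\log s)$ for any number of destinations. The factor is constant when either the number of sources or the depth of the service is bounded.
- We show that $k$ unicast problems, with prices read from a spanning tree of the destinations, determine the optimal multicast cost up to the same factor.
- We develop a policy that supports the corresponding fraction of the capacity region with polynomial expected delay, under bounded i.i.d. arrivals. Unicast commodities incur no approximation loss.

The absolute constants are large, and we have not tried to optimize them.

Section II gives the model, and Section III gives the capacity region. Section IV develops the routing algorithm. Sections V and VI apply it to a virtual system and to the physical network. Section VII discusses extensions, and Section VIII concludes. The longer proofs are in the Appendix.

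## II. System Model

### A. Computing network model

The network is a connected undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ with $n$ nodes. Link $e$ has capacity $\mu_e>0$, shared by its two directions. A computation node $u$ has processing capacity $\mu_u>0$. Links and computation nodes are called *resources*, and there are $m$ of them. All data are rational.

### B. Service model

A service is a rooted tree $F$ of functions, directed toward an output function $o$. Every function $h\ne o$ passes its output to one function $h^+$, and $h$ is called an *input* of $h^+$. We identify a function with the stream that it produces.

Stream $h$ has size $w_h>0$ per request. Function $h$ can be executed at any node $u$ of a nonempty set $\mathcal N_h$, using $r_h(u)\ge0$ computation units, once all of its inputs are at $u$. The $s$ leaves of $F$ are the *sources*. A source requires no computation, and $\mathcal N_h$ is the set of nodes that hold its data. A service chain is the case $s=1$.

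We write $f\preceq h$ if $h$ lies on the path from $f$ to $o$, and $f\prec h$ if in addition $f\ne h$. For $S\subseteq F$, let
$$w(S)=\sum_{h\in S}w_h,\qquad {\downarrow}S=\{f: f\preceq h\text{ for some }h\in S\}.$$
We often use the fact that if $f\preceq g$ and $f\preceq h$, then $g$ and $h$ are comparable.

A set $L\subseteq F$ is *closed* if $h\in L\setminus\{o\}$ implies $h^+\in L$. Its boundary $\partial L$ is the set of maximal elements of $F\setminus L$. In particular, $\partial\emptyset=\{o\}$ and $\partial F=\emptyset$.

The *order* of a source is one. The order of any other function is the largest order among its inputs, plus one if two or more inputs attain it. The order $\sigma$ of $o$ is the Strahler number of the service. It is at most $1+\log_2s$, and at most one plus the depth of $F$.

### C. Traffic model

A commodity $c\in\mathcal C$ consists of a service $F_c$ and a set of destinations $\mathcal D_c$. A request is complete when its output has reached every destination. The arrival vectors are i.i.d. across slots, with mean $\boldsymbol\lambda=(\lambda_c)$. At most $A_{\max}\ge1$ requests arrive in a slot.

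An *operation* is either the transmission of one stream of one request over a link, or the execution of one function for one request. It takes $w_h/\mu_e$ or $r_h(u)/\mu_u$ slots of work, respectively. The slot length is chosen so that this amount is at most one. Each resource performs at most one slot of work per slot, and an operation may be split between slots. An operation can start in the slot after its prerequisites finish.

## III. Policy Space and Capacity Region

An admissible policy may copy streams and may execute a function at any number of its hosts. It may not code across packets. It *supports* $\boldsymbol\lambda$ if, with probability one, it completes the requests of each commodity $c$ at long-run rate $\lambda_c$.

**Definition 1.** A *route* $R$ for $(F,\mathcal D)$ consists of sets $X_h\subseteq\mathcal N_h$ and $E_h\subseteq\mathcal E$, for $h\in F$, such that $E_h$ connects every node of $X_{h^+}$ to some node of $X_h$. Here $X_{o^+}=\mathcal D$.

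Function $h$ is executed at the nodes $X_h$, and its output crosses the links $E_h$. Let $a_e(R)$ be the work that one request on route $R$ brings to resource $e$.

By deleting links, we can make each $E_h$ a forest with one node of $X_h$ in each component. Streams then flow away from these nodes, and the route has at most $n|F|$ operations.

Let $\Lambda$ be the set of vectors $\boldsymbol\lambda$ for which there are rates $\lambda_{c,R}\ge0$ with
$$\sum_R\lambda_{c,R}=\lambda_c\quad\forall c,\qquad\qquad \sum_{c,R}\lambda_{c,R}\,a_e(R)\le1\quad\forall e. \tag{1}$$
For chains, this is the region that [6] gives for undirected networks.

**Proposition 1.** Every supportable arrival rate belongs to $\Lambda$.

*Proof.* The operations performed for a completed request form a route. Count the requests completed by time $t$ on each of the finitely many routes, and divide by $t$. Any limit point satisfies (1). ∎

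Conversely, the policy of Section VI supports the interior of $\Lambda$ when it uses exact minimum-cost routes. We therefore call $\Lambda$ the capacity region.

## IV. Route Selection

Fix a commodity $(F,\mathcal D)$ with $k=|\mathcal D|$, and positive prices $p_e$ on the resources. Give link $e$ the length $p_e/\mu_e$, and let $d$ be the shortest-path distance. Let $c_h(u)=p_ur_h(u)/\mu_u$, with $c_h(u)=0$ for a source. The cost of a route is
$$\sum_ep_ea_e(R)=\sum_{h\in F}\Big(\sum_{u\in X_h}c_h(u)+w_h\,\mathrm{length}(E_h)\Big).$$
Let OPT be the minimum cost. Define
$$q=\lceil\log_2\log_2(16k)\rceil,\qquad \theta(k)=3\big(1+q\lceil1+\ln q\rceil\big).$$
Thus $\theta(k)=O(\log\log k\cdot\log\log\log k)$ as $k\to\infty$.

**Theorem 1.** For every undirected network and every tree-shaped service, a route of cost at most $\alpha\cdot\mathrm{OPT}$ can be computed in deterministic polynomial time, where
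$$\alpha=3+4608\min\{\sigma,\theta(k)\}.$$

The algorithm first lets each destination plan for itself, as if it could buy any stream from a neighbor. The plans may be inconsistent, because a destination may buy a stream that its neighbor never holds. The remaining steps reconcile the plans using only additional transmissions.

We scale the prices so that distinct nodes are at distance greater than one. Let $\Delta$ be the diameter of the network.

### A. Unicast plans

Compute a minimum spanning tree of $\mathcal D$ under $d$, rooted at any $v_0\in\mathcal D$. For $v\ne v_0$, let $\pi(v)$ be the parent of $v$, and let $t_v=d(v,\pi(v))$. Let $t_{v_0}=\infty$.

A *plan* for $v$ is a closed set $L$ together with locations $x_h\in\mathcal N_h$ for $h\in L$. Its cost is
$$\sum_{h\in L}\big(c_h(x_h)+w_hd(x_h,x_{h^+})\big)+t_v\,w(\partial L), \tag{2}$$
where $x_{o^+}=v$ and $\infty\cdot0=0$. The last term is the price of buying the streams in $\partial L$.

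Let $(L_v,x^v)$ be a cheapest plan, and let $\psi_v$ be its cost. Note that $L_{v_0}=F$. The plan is found by dynamic programming, since $\psi_v=\Psi_o(v)$, where
$$\Psi_h(y)=\min\Big\{t_vw_h,\ \min_{x\in\mathcal N_h}\Big[w_hd(x,y)+c_h(x)+\sum_{g:\,g^+=h}\Psi_g(x)\Big]\Big\}.$$

**Lemma 1.** $\sum_{v\in\mathcal D}\psi_v\le3\,\mathrm{OPT}$.

The proof, in Appendix A, uses the disjoint moats familiar from Steiner tree algorithms [11].

### B. A hierarchy of clusters

We next arrange the plans along a closed walk. An *item* is one step of the walk. It has a start, an end and an *owner*, all in $\mathcal D$. An item $i$ of level $j$ has size $\ell_i=2^j$. A *cluster* of level $j$ will be a run of consecutive items of total size $2^j$. We write $\ell(A)$ for the size of a cluster $A$. Every item is also a cluster of its own level.

Initially, each destination $v$ has its own closed walk, based at $v$. It consists of one level-0 item that starts at $v$, ends at $v$, and is owned by $v$. For $v\neq v_0$, let $j_v=\lceil\log_2t_v\rceil\ge1$. For $j=0,1,2,\dots$, we perform three steps. At the start of level $j$, every walk is partitioned into level-$j$ clusters.

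1. **Splice.** Consider in turn each $v$ with $j_v=j$. Take a level-$j$ cluster in which some item starts at $\pi(v)$, and let $z$ be the start of that cluster. Immediately before the cluster, insert the steps $z\to\pi(v)\to v$, then the whole walk based at $v$, and then the steps $v\to\pi(v)\to z$. The four new steps are level-$j$ items owned by $v$.
2. **Pad.** If a walk has an odd number of level-$j$ clusters, append a level-$j$ item whose start, end and owner are the base of the walk.
3. **Pair.** In each walk, join the level-$j$ clusters in consecutive pairs to form the clusters of level $j+1$.

We stop after the first level $j$ at which $2^j\ge\Delta$, a padding item was added, and one cluster remains. This cluster is the *top cluster*. Every other cluster has a parent of twice its size.

Only one walk remains after level $\lceil\log_2\Delta\rceil$, and its number of clusters is then halved, rounding up, at each level. The construction therefore takes polynomial time.

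An item may use the part of its owner's plan that lies within its own scale. For $r>0$, let
$$L_v(r)=\{h\in L_v: d(v,x^v_f)\le r\text{ for all }f\succeq h\}.$$
For an item $i$ owned by $v$, choose a closed set $L_i\subseteq L_v(\ell_i)$ that minimizes $w(\partial L_i)$. This takes one pass over $F$. The streams in $L_i$ are *local* at $i$, and all other streams are *missing* at $i$. A stream is missing on a cluster if it is missing at every item of the cluster. Define
$$\mathrm{AREA}=\sum_i\ell_i\,w(\partial L_i).$$

**Lemma 2.** The construction has the following properties.

(a) Each destination owns at most four items of each level.

(b) The distances between the owners of consecutive items in a cluster $A$ sum to at most $3\ell(A)$.

(c) If $g$ is local at $i$, then $w(\partial L_i\cap{\downarrow}g)\le w_g$.

(d) No stream is missing on the top cluster.

(e) $\mathrm{AREA}\le16\sum_v\psi_v$.

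The proof is in Appendix B.

### C. Transformation to a covering problem

**Definition 2.** A *rectangle* is a pair $(A,h)$ of a cluster and a stream. Its cost is $\ell(A)w_h$. It *covers* $(A',h')$ if $A'\subseteq A$ and $h'\preceq h$. It is a *demand* if $h$ is missing on $A$.

Choosing the rectangle $(A,h)$ means delivering stream $h$ to every owner in $A$. The items of $A$ then have no further need for any stream upstream of $h$.

**Lemma 3.** From any family $\mathcal K$ of rectangles that covers all demands, one can construct in polynomial time a route of cost at most $\sum_v\psi_v+24\,\mathrm{cost}(\mathcal K)$.

The proof is in Appendix C. A request for $h$ is passed along the parent cluster of $A$. Each item computes what it can, and asks the next item for the inputs that it lacks. By Lemma 2(c), the total size of the requested streams never increases.

**Lemma 4.** A family of rectangles that covers all demands and has cost at most $4\min\{\sigma,\theta(k)\}\cdot\mathrm{AREA}$ can be computed in deterministic polynomial time.

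The proof is in Appendix D. The bound in terms of $\theta(k)$ repeatedly halves the range of levels and enlarges the rectangles at the middle level. The enlargement is modeled on the maximal-function enlargements of two-parameter harmonic analysis, as in Journé's lemma [12]. The bound in terms of $\sigma$ rounds stream sizes to powers of two, as in [13].

**Algorithm 1: Route selection.**

1. Compute a minimum spanning tree of $\mathcal D$ and the $k$ cheapest plans.
2. Construct the items, the clusters and the demands.
3. Cover the demands by Lemma 4.
4. Convert the cover to a route by Lemma 3.

*Proof of Theorem 1.* By Lemmas 2(e), 3 and 4, the route costs at most
$$\big(1+24\cdot4\cdot16\min\{\sigma,\theta(k)\}\big)\sum_v\psi_v.$$
Lemma 1 completes the proof. ∎

The same inequalities give $\frac13\sum_v\psi_v\le\mathrm{OPT}\le\frac\alpha3\sum_v\psi_v$. Thus the $k$ unicast plans alone determine the multicast cost within a factor $\alpha$.

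## V. Dynamic Routing in a Virtual System

Let $\alpha_c$ be the factor of Theorem 1 for commodity $c$. For a unicast commodity, the plan of its only destination is an optimal route, so we use that route and set $\alpha_c=1$.

As in [6], [7], a request adds its entire load to a set of virtual queues upon arrival, and the queue lengths serve as prices. As in [9], routes are held fixed over periods of many slots.

Fix $\epsilon\in(0,1)$, and define
$$\eta=\frac\epsilon6,\qquad Z=n\max_c|F_c|,\qquad b=\Big\lceil\frac Z\eta\Big\rceil,$$
$$P=\Big\lceil\frac{4b|\mathcal C|Z}\eta\Big\rceil,\qquad G=\Big\lceil\frac{3mZ^2A_{\max}^2}{\eta^2}\Big\rceil.$$
Time is divided into frames of $T=GP$ slots. Each frame has $G$ periods of $P$ slots.

The virtual queues $\tilde Q_e$ are set to zero at the start of every frame. At the start of a period, each commodity computes one route under the prices $p_e=\tilde Q_e+1$. All of its requests in that period use this route. If the requests of the period bring total work $Y_e$ to resource $e$, then
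$$\tilde Q_e\leftarrow\big(\tilde Q_e+Y_e-(1-\epsilon)P\big)^+. \tag{3}$$

**Lemma 5.** Suppose that $(\alpha_c\lambda_c)_{c\in\mathcal C}\in(1-\epsilon)\Lambda$. Let $M$ be the largest total work that the requests of one frame bring to any resource. Then $(\mathbb EM^2)^{1/2}\le(1-\epsilon+\eta)T$.

The proof is a Lyapunov drift argument and is in Appendix E.

## VI. Control of the Physical Network

A frame contains many requests but few distinct routes. Its requests can therefore be pipelined with little idle time, in the manner of Bertsimas and Gamarnik [14]. The *depth* of an operation is the number of operations in the longest chain of prerequisites that ends with it. It is at most $Z$.

**Algorithm 2: Network control.**

1. **Route selection.** Assign routes and update the virtual queues as in Section V.
2. **Batching.** The requests of a frame form a batch, which is released at the end of the frame. Batches are served one at a time, in order of release.
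3. **Scheduling.** Within a batch, divide the requests on each route as evenly as possible into groups $1,\dots,b$. Serve the batch in rounds. The operations of depth $y$ of group $x$ are performed in round $x+y-1$. A round ends at the first slot boundary by which all of its operations have finished.

Every prerequisite of an operation belongs to an earlier round. In particular, all inputs of a function are in place before it is executed.

**Theorem 2.** Consider an undirected network with tree-shaped services and bounded i.i.d. arrivals, as in Section II. Suppose that $(\alpha_c\lambda_c)_{c\in\mathcal C}\in(1-\epsilon)\Lambda$. Then Algorithm 2 supports $\boldsymbol\lambda$, and the expected delay of every request is at most
$$T\big(2+1/\epsilon+2ZA_{\max}\big).$$
This bound and the computation per slot are polynomial in the input size, $A_{\max}$ and $1/\epsilon$. The algorithm does not use $\boldsymbol\lambda$.

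In particular, the policy supports the region $(1-\epsilon)\Lambda/\max_c\alpha_c$. The proof is in Appendix E.

## VII. Extensions

### A. Full-duplex links

Suppose that each link has separate capacities $\mu_{uv}$ and $\mu_{vu}$ that are within a factor $\beta\ge1$ of each other. Form an undirected network with capacities $\min\{\mu_{uv},\mu_{vu}\}$. Every schedule for this network is feasible in the original network.

Conversely, any feasible load in the original network places at most $\mu_{uv}+\mu_{vu}\le(1+\beta)\min\{\mu_{uv},\mu_{vu}\}$ on the link. Theorem 2, applied to the undirected network, therefore gives the same guarantee for the full-duplex capacity region with $\alpha_c$ replaced by $(1+\beta)\alpha_c$.

### B. Limits of the approach

The covering argument in Appendix D applies to arbitrary families of rectangles, and in that generality its factor cannot be constant. Carleson [15] constructed families of dyadic rectangles with total area one and with a union of arbitrarily small area, such that the members inside any dyadic rectangle have total area at most that of the rectangle. Every cover of such a family has cost at least one. This is an obstacle to our method, and not a hardness result for routing.

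The assumption that each stream feeds one function also matters. Without it, minimum-cost routing contains the group Steiner tree problem, already with one source and one destination. To see this, let the source feed one function per group, hosted on that group and with negligible output. Group Steiner tree is hard to approximate within a polylogarithmic factor, unless NP has quasi-polynomial Las Vegas algorithms [16].

## VIII. Conclusion

We showed that, in an undirected computing network, multicast routes for tree-shaped services can be approximated within $O(\min\{1+\log s,\ \log\log k\cdot\log\log\log k\})$, for any flow scaling and any placement restrictions. Under bounded i.i.d. arrivals, the corresponding fraction of the capacity region is attained with polynomial computation and polynomial expected delay. Whether an absolute constant is attainable when both $s$ and $k$ are unbounded remains open.

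## IX. Appendix

### A. The total cost of the plans

*Proof of Lemma 1.* Fix an optimal route $(X_h,E_h)$. For each destination $v$, trace the route backward from $y^v_{o^+}=v$. For each $h$, choose a node $y^v_h\in X_h$ and a simple path $\Pi^v_h$ in $E_h$ from $y^v_h$ to $y^v_{h^+}$. We view each link as a closed segment of its length, and extend $d$ to the points of these segments.

*Moats.* Let $v\ne v_0$ and $0<r<t_v/2$. Keep only the spanning tree edges of length at most $2r$, and let $C_v(r)$ be the component of $v$. Then $v$ is the vertex of this component closest to the root. Since the spanning tree is minimum, every destination outside $C_v(r)$ is at distance greater than $2r$ from it. Define
$$S_v(r)=\{z:d(z,C_v(r))=r\}.$$
A point $z\in S_v(r)$ satisfies $d(z,\mathcal D)=r$, and its nearest destinations lie in $C_v(r)$. Hence $z$ determines both $r$ and $v$, and the sets $S_v(r)$ are pairwise disjoint.

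Let $W_v(r)$ be the total size of the streams $h$ for which $E_h$ meets $S_v(r)$. On each link, $d(\cdot,\mathcal D)$ is piecewise linear with slopes $\pm1$. Therefore
$$\sum_{v\ne v_0}\int_0^{t_v/2}W_v(r)\,dr\le\sum_hw_h\int_0^\infty\big|\{z\in E_h:d(z,\mathcal D)=r\}\big|\,dr=\sum_hw_h\,\mathrm{length}(E_h).$$
Choose $r_v\in(0,t_v/2)$ at which $W_v$ is at most its average over this interval. Then
$$\sum_{v\ne v_0}t_vW_v(r_v)\le2\,\mathrm{OPT}. \tag{4}$$

*Plans.* For $v\ne v_0$, let $L'_v$ be the set of streams $h$ such that no $E_f$ with $f\succeq h$ meets $S_v(r_v)$. Let $L'_{v_0}=F$. Each $L'_v$ is closed, and together with the locations $y^v_h$ it forms a plan for $v$. If $h\in\partial L'_v$, then $E_h$ meets $S_v(r_v)$. Thus $w(\partial L'_v)\le W_v(r_v)$, and by (4) the last terms of (2) sum to at most $2\,\mathrm{OPT}$.

It remains to show that no two plans use the same part of the route. Let $u\ne v$ and $h\in L'_u\cap L'_v$. By symmetry, assume that $u$ is not a descendant of $v$ in the spanning tree. Then $v\ne v_0$ and $u\notin C_v(r_v)$.

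The paths $\Pi^v_f$ with $f\succeq h$ form a curve that starts at $v$. The paths $\Pi^u_f$ with $f\succeq h$ form a curve that starts at $u$. Neither curve meets $S_v(r_v)$, because $h\in L'_v$. By continuity, the first curve stays at distance less than $r_v$ from $C_v(r_v)$, and the second stays at distance greater than $r_v$.

Hence $\Pi^u_h$ and $\Pi^v_h$ are disjoint, and $y^u_h\ne y^v_h$. The remaining terms of (2) therefore sum to at most OPT. ∎

### B. Properties of the clusters

*Proof of Lemma 2.* (a) At level 0, a destination $v$ owns its initial item and at most one padding item. While it is the base of a walk, it receives at most one padding item per level. At level $j_v$ it receives four items and ceases to be a base before the padding step.

(b) We first show by induction that the start and end of every item $i$ are at distance at most $\ell_i$. This is clear for initial and padding items. In a splice at level $j$, the points $z$ and $\pi(v)$ lie on one cluster of size $2^j$, so $d(z,\pi(v))\le2^j$. Also, $d(\pi(v),v)=t_v\le2^j$.

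The same two bounds show that every item satisfies
$$d(\text{start},\text{owner})+d(\text{owner},\text{end})\le3\ell_i.$$
Each item ends where the next one starts, so (b) follows from the triangle inequality.

(c) The set $L_i\setminus{\downarrow}g$ is also a closed subset of $L_v(\ell_i)$. Its boundary is obtained from $\partial L_i$ by replacing $\partial L_i\cap{\downarrow}g$ with $g$. The claim follows from the minimality of $w(\partial L_i)$.

(d) The last padding item $i$ is owned by $v_0$ and has size at least $\Delta$. Thus $L_{v_0}(\ell_i)=F$. Since all stream sizes are positive, $L_i=F$.

(e) Let $i$ be a level-$j$ item owned by $v$. For $r\le2^j$, the set $L_v(r)$ is a closed subset of $L_v(2^j)$. Hence
$$\ell_i\,w(\partial L_i)\le2\int_{2^{j-1}}^{2^j}w(\partial L_v(r))\,dr.$$
If $g\in\partial L_v(r)$, then either $g\in\partial L_v$, or $g\in L_v$ and $d(v,x^v_{g^+})\le r<d(v,x^v_g)$. The second case holds on a set of $r$ of measure at most $d(x^v_g,x^v_{g^+})$.

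For $v\ne v_0$, all items owned by $v$ have size at most $2^{j_v}\le2t_v$. By (a), they contribute at most
$$4\cdot2\Big(2t_vw(\partial L_v)+\sum_{g\in L_v}w_gd(x^v_g,x^v_{g^+})\Big)\le16\psi_v$$
to AREA. For $v_0$ the same bound holds without the first term, because $\partial L_{v_0}=\emptyset$. ∎

We record a consequence of (c). Let $U$ be a set of streams with $U={\downarrow}U$, and remove from it the streams that are local at an item $i$. A maximal element $g$ of $U$ remains maximal if it is missing at $i$. Otherwise it is replaced by $\partial L_i\cap{\downarrow}g$. Applying this to one item after another gives the following property.

**Refinement property.** When $U={\downarrow}U$ is intersected with the sets of missing streams of any items, each maximal element $g$ of $U$ is replaced by a subset of ${\downarrow}g$ of total size at most $w_g$.

### C. Constructing a route from a cover

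*Proof of Lemma 3.* Delete from $\mathcal K$ every rectangle that is covered by another member of $\mathcal K$. All demands remain covered.

*Construction.* We build sets $X_h$ and $E_h$. First, for each $v$ and each $h\in L_v$, add $x^v_h$ to $X_h$, and add a shortest path from $x^v_h$ to $x^v_{h^+}$ to $E_h$. This costs at most $\sum_v\psi_v$.

To *attach* a stream $g$ to an item $i$ with owner $v$ is to add to $E_g$:

- a shortest path from $v$ to $x^v_g$, if $g$ is local at $i$;
- a shortest path from $v$ to $x^v_{g^+}$, if $g\neq o$ and $g^+$ is local at $i$.

This costs at most $2\ell_iw_g$. We attach $o$ to every level-0 item. This is free, because the local functions of such an item are located at its owner.

Now consider each $(A,h)\in\mathcal K$. Let $\hat A$ be the parent of $A$, or $A$ itself if it is the top cluster. Let $i_1,\dots,i_N$ be the items of $\hat A$ in order. Let $J_0=\{h\}$, and let $J_a$ be the set of maximal streams in ${\downarrow}h$ that are missing at all of $i_1,\dots,i_a$. By the refinement property, $w(J_a)\le w_h$. We make two additions.

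1. For $1\le a\le N$, attach every stream of $\{h\}\cup J_{a-1}\cup J_a$ to $i_a$.
2. For $1\le a<N$ and each $g\in\{h\}\cup J_a$, add to $E_g$ a shortest path between the owners of $i_a$ and $i_{a+1}$.

The first addition costs at most $6w_h\ell(\hat A)$. By Lemma 2(b), so does the second. Since $\ell(\hat A)\le2\ell(A)$, the total cost is as claimed.

*Availability.* Inductively from the sources, call a stream $h$ *available* at a node $y$ if $E_h$ connects $y$ to a node of $X_h$ at which all inputs of $h$ are available. It suffices to show that $o$ is available at every destination. We then obtain a route by deleting from each $X_h$ the nodes at which some input is unavailable.

Call $g$ *present* at an item $i$ if it is attached to $i$ and available at the owner of $i$.

**Claim 1.** Let $g$ be attached to $i$. Suppose that for every $f\preceq g$ that is missing at $i$, some $f'$ with $f\preceq f'\preceq g$ is present at $i$. Then $g$ is present at $i$.

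Suppose not, and let $v$ be the owner of $i$. Let $U$ be the set of streams $f\preceq g$ such that no stream on the path from $f$ to $g$, including both ends, is present at $i$. Then $g\in U$. By hypothesis, all streams of $U$ are local at $i$.

We show by induction from the sources that each $f\in U$ is available at $x^v_f$. An input of $f$ is either in $U$ or present at $i$. In the first case it reaches $x^v_f$ along the path of the plan. In the second case it reaches $x^v_f$ along its attachment. This completes the induction.

Thus $g$ is available at $x^v_g$, and hence at $v$ through its attachment. This contradiction proves Claim 1.

**Claim 2.** If $(A,h)\in\mathcal K$, then $h$ is present at every item of $A$.

We use induction from the top cluster downward. Let
$$S=\{h'\prec h:(A',h')\in\mathcal K\text{ for some }A'\supsetneq A\}.$$
Any such $A'$ contains $\hat A$. By the induction hypothesis, every stream of $S$ is present at every item of $\hat A$.

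We first show that $J_N\subseteq{\downarrow}S$. If $A$ is the top cluster, then $J_N$ is empty by Lemma 2(d). Otherwise, let $g\in J_N$. The demand $(\hat A,g)$ is covered by some $(A',h')\in\mathcal K$. The streams $h$ and $h'$ are comparable. If $h\preceq h'$, then $(A,h)$ would have been deleted. Hence $h'\in S$.

Next we show, for $a=N,N-1,\dots,1$, that every stream of $J_a\setminus{\downarrow}S$ is present at $i_a$. For $a=N$ there is no such stream. Assume the statement for $a$, and let $g\in J_{a-1}\setminus{\downarrow}S$. Let $f\preceq g$ be missing at $i_a$. Then $f\preceq g'\preceq g$ for some $g'\in J_a$. There are two cases.

- If $g'\notin{\downarrow}S$, then $g'$ is present at $i_a$.
- If $g'\preceq h'$ for some $h'\in S$, then $h'$ is present at $i_a$. Moreover $h'\prec g$, because $h'$ and $g$ are comparable and $g\notin{\downarrow}S$.

By Claim 1, $g$ is present at $i_a$. If $a\ge2$, the two additions make $g$ present at $i_{a-1}$, which is the statement for $a-1$. For $a=1$, the argument applies to $g=h$ and shows that $h$ is present at $i_1$. The two additions then make $h$ present at every item of $\hat A$. This proves Claim 2.

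Finally, let $i$ be the initial item of a destination $v$. If $f$ is missing at $i$, the demand $(\{i\},f)$ is covered by some $(A,h)\in\mathcal K$. By Claim 2, $h$ is present at $i$. Claim 1 with $g=o$ now shows that $o$ is available at $v$. ∎

### D. Covering the demands

*Proof of Lemma 4.* We construct two covers and take the cheaper one.

**1) A cover of cost at most $4\theta(k)\,\mathrm{AREA}$.**

For $S\subseteq F$, let
$$\kappa(S)=\min\{w(C):S\subseteq{\downarrow}C\}.$$
This quantity can be computed in one pass over $F$.

For the moment, give the items arbitrary weights $\ell'_i\ge0$ in place of their sizes, and measure the cost of a rectangle with these weights. For a family $\mathcal R$ of rectangles, define
$$\mathcal R_i=\{h:(A,h)\in\mathcal R\text{ for some }A\ni i\},\qquad \mathrm{area}(\mathcal R)=\sum_i\ell'_i\,\kappa(\mathcal R_i).$$
Let $\theta_0=1$ and $\theta_p=\lceil1+\ln q\rceil+(1+1/q)\theta_{p-1}$. Since $(1+1/q)^q<3$, we have $\theta_q\le\theta(k)$.

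**Claim 3.** Let $0\le p\le q$, and suppose that the clusters of $\mathcal R$ lie in $2^p$ consecutive levels. Then $\mathcal R$ can be covered by rectangles from these levels at cost at most $\theta_p\,\mathrm{area}(\mathcal R)$.

If $p=0$, the clusters are disjoint, and $\mathcal R_i$ is the same for all items of a cluster $A$. Take a set $C$ that attains $\kappa(\mathcal R_i)$, and choose $(A,h)$ for each $h\in C$. The total cost is $\mathrm{area}(\mathcal R)$.

Let $p\ge1$. Split the levels into a lower half and an upper half, and split $\mathcal R$ accordingly into $\mathcal R^-$ and $\mathcal R^+$. Call the clusters of the highest level in the lower half *middle clusters*. All items $i$ of a middle cluster $B$ have the same set $\mathcal R^+_i$, which we denote by $U_B$. Define
$$\gamma_B(h)=\min\{w(C):C\subseteq{\downarrow}h,\ \ {\downarrow}U_B\cap{\downarrow}h\subseteq{\downarrow}C\}.$$
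Then $0\le\gamma_B(h)\le w_h$.

For a threshold $\tau\in(0,1]$, let $H_B$ be the set of maximal streams $h$ with $\gamma_B(h)\ge\tau w_h$. We choose the rectangle $(B,h)$ for every middle cluster $B$ and every $h\in H_B$. Let $\mathcal R'$ consist of the members of $\mathcal R^-$ that these rectangles do not cover.

*Cost of the chosen rectangles.* Let $C$ attain $\kappa(U_B)$. By minimality, $\gamma_B(g)=w_g$ for every $g\in C$. Hence no element of $H_B$ lies strictly upstream of an element of $C$. It follows that for $h\in H_B$, the set $C\cap{\downarrow}h$ is feasible in the definition of $\gamma_B(h)$, and so
$$\tau w_h\le\gamma_B(h)\le w(C\cap{\downarrow}h).$$
The sets ${\downarrow}h$ with $h\in H_B$ are disjoint. Thus $w(H_B)\le\kappa(U_B)/\tau$, and the chosen rectangles cost at most $\mathrm{area}(\mathcal R)/\tau$.

*Area of the two subproblems.* Let $i$ be an item of a middle cluster $B$, and now let $C$ attain $\kappa(\mathcal R_i)$. Since $U_B\subseteq{\downarrow}C$,
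$$\kappa(\mathcal R^+_i)\le\sum_{g\in C}\gamma_B(g). \tag{5}$$
Every cluster of the lower half that contains $i$ is contained in $B$. Therefore, if $\gamma_B(g)\ge\tau w_g$, then $\mathcal R'_i$ has no stream in ${\downarrow}g$. Hence
$$\kappa(\mathcal R'_i)\le\sum_{g\in C}w_g\,\mathbf 1\{\gamma_B(g)<\tau w_g\}. \tag{6}$$

Let $\tau$ be the maximum of $1/q$ and a uniform random number in $[0,1]$. Then
$$\mathbb E[1/\tau]=1+\ln q,\qquad x+\Pr(\tau>x)\le1+1/q\quad\text{for all }x\in[0,1].$$
Apply the second inequality with $x=\gamma_B(g)/w_g$. By (5) and (6),
$$\mathbb E\big[\kappa(\mathcal R^+_i)+\kappa(\mathcal R'_i)\big]\le(1+1/q)\,\kappa(\mathcal R_i).$$
This also holds for an item that lies in no middle cluster, since one of $\mathcal R^+_i$ and $\mathcal R^-_i$ is then empty.

Consequently, the quantity
$$(\text{cost of the chosen rectangles})+\theta_{p-1}\big(\mathrm{area}(\mathcal R^+)+\mathrm{area}(\mathcal R')\big) \tag{7}$$
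has expectation at most $\theta_p\,\mathrm{area}(\mathcal R)$. It changes only when $\tau$ passes one of the polynomially many ratios $\gamma_B(h)/w_h$. We can therefore find a threshold that minimizes (7) deterministically. Covering $\mathcal R^+$ and $\mathcal R'$ by induction proves Claim 3. The recursion makes fewer than $2^{q+1}=O(\log k)$ calls.

*Removing the dependence on the number of levels.* Divide the levels into consecutive windows of $2^q$ levels each. For one window, set $\ell'_i=\ell_i$ if the level of $i$ is in this window or the preceding one, and set $\ell'_i=0$ otherwise.

Let $A$ be a cluster whose level $j$ is in the window. Its items of weight zero have level at most $j-2^q$. By Lemma 2(a) and the inequality $2^q\ge\log_2(16k)$, their total size is at most
$$4k\cdot2^{\,j-2^q+1}\le2^{j-1}.$$
Thus $\ell(A)\le2\ell'(A)$.

Apply Claim 3 to the family $\mathcal R$ of demands in the window. Every stream of $\mathcal R_i$ is missing at $i$, so $\kappa(\mathcal R_i)\le w(\partial L_i)$. The true cost of the resulting cover is therefore at most $2\theta(k)\sum_i\ell'_iw(\partial L_i)$. Each item has positive weight for at most two windows. Summing over the windows gives $4\theta(k)\,\mathrm{AREA}$.

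**2) A cover of cost at most $4\sigma\,\mathrm{AREA}$.**

Let $J(A)$ be the set of maximal streams that are missing on $A$. It suffices to cover the rectangles $(A,g)$ with $g\in J(A)$. We treat each of the $\sigma$ orders separately.

The streams of a fixed order form disjoint directed paths in $F$, and streams on different paths are incomparable. This holds because the order never decreases toward the output, and a function has at most one input of its own order.

For each such path $\Gamma$ and each integer $z$, consider the clusters $A$ for which $J(A)$ contains a stream $g\in\Gamma$ with $2^{z-1}<w_g\le2^z$. For each maximal such cluster, choose the rectangle $(A,h)$, where $h$ is the stream of $\Gamma$ closest to the output among those of size at most $2^z$. These rectangles cover all the required rectangles of this order.

To bound their cost, fix an item $i$. Let $\{i\}=A_0\subset A_1\subset\cdots$ be the clusters that contain it, so that $J(A_0)=\partial L_i$. Form a forest on the pairs $(a,g)$ with $g\in J(A_a)$, and give the pair $(a,g)$ the size $w_g$. The parent of $(a+1,g)$ is the unique pair $(a,g')$ with $g\preceq g'$.

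By the refinement property, the children of any pair have total size at most that of the pair. Hence any set of pairs, none of which descends from another, has total size at most $w(\partial L_i)$.

For each path $\Gamma$ that meets some $J(A_a)$, take the least such $a$, and let $g_\Gamma$ be the stream in $\Gamma\cap J(A_a)$. Different paths give incomparable streams, so
$$\sum_\Gamma w_{g_\Gamma}\le w(\partial L_i).$$
Every later pair whose stream lies on $\Gamma$ descends from $(a,g_\Gamma)$, and so has size at most $w_{g_\Gamma}$.

For each $\Gamma$ and $z$, the item $i$ lies in at most one chosen cluster, and only if $2^{z-1}<w_{g_\Gamma}$. Its contribution to the cost is thus at most
$$\ell_i\sum_\Gamma\ \sum_{z:\,2^z<2w_{g_\Gamma}}2^z\le4\ell_i\,w(\partial L_i).$$
Summing over the items and the orders gives $4\sigma\,\mathrm{AREA}$. ∎

### E. Stability and delay

*Proof of Lemma 5.* Consider one period, and condition on the queue lengths $\tilde Q$ at its start. Let $\mathrm{OPT}_c$ be the minimum route cost of commodity $c$ under the prices $p_e=\tilde Q_e+1$. Multiplying the capacity constraints in (1) by these prices and summing gives
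$$\sum_c\alpha_c\lambda_c\,\mathrm{OPT}_c\le(1-\epsilon)\sum_ep_e.$$
The routes are fixed before the requests of the period arrive. By Theorem 1,
$$\mathbb E\sum_e\tilde Q_eY_e\le P\sum_c\lambda_c\alpha_c\,\mathrm{OPT}_c\le(1-\epsilon)P\sum_e\tilde Q_e+Pm.$$

Both $Y_e$ and $(1-\epsilon)P$ lie in $[0,ZA_{\max}P]$. By (3), the expectation of $\|\tilde Q\|_2^2$ therefore increases in one period by at most
$$2Pm+m(ZA_{\max}P)^2\le3m(ZA_{\max}P)^2.$$
At the end of the frame,
$$\mathbb E\|\tilde Q\|_2^2\le3Gm(ZA_{\max}P)^2\le\eta^2T^2.$$
Summing (3) over the periods shows that $M\le(1-\epsilon)T+\|\tilde Q\|_2$. Minkowski's inequality completes the proof. ∎

*Proof of Theorem 2.* A batch uses at most $G|\mathcal C|$ routes. If a route carries $N$ requests, then each of its operations is performed at most $\lceil N/b\rceil$ times in a round. Each route has at most $Z$ operations, and each operation takes at most one slot of work. A round therefore lasts at most $M/b+G|\mathcal C|Z+1$ slots.

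There are fewer than $b+Z$ rounds. By the choice of $b$ and $P$, the service time $S$ of the batch satisfies
$$S\le(b+Z)\Big(\frac Mb+2G|\mathcal C|Z\Big)\le(1+\eta)M+\eta T. \tag{8}$$
By Lemma 5,
$$\mathbb ES\le(\mathbb ES^2)^{1/2}\le(1-\epsilon+3\eta)T=(1-\epsilon/2)T.$$

The virtual queues are reset in every frame, so the service times of the batches are i.i.d. The batches thus form a single-server queue with interarrival time $T$ and mean service time less than $T$. This queue is stable, and so the policy supports $\boldsymbol\lambda$.

Kingman's bound [17] states that the stationary mean waiting time of such a queue is at most $\mathrm{Var}(S)/(2(T-\mathbb ES))$, which here is at most $T/\epsilon$. Since the queue starts empty, the same bound holds for every batch. The waiting time of a batch is independent of the requests in it.

A request waits at most $T$ slots for its batch to be released. Since $M\le ZA_{\max}T$, inequality (8) gives $S\le(2ZA_{\max}+1)T$. Adding the three terms gives the delay bound.

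Finally, the virtual queues never exceed $ZA_{\max}T$, so the prices have polynomial bit length. Each period requires one route computation per commodity, and each batch has at most $ZA_{\max}T$ operations to schedule. ∎
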